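# A Level-Set Proof of the Model-Aware Generalization Bound for Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When a neural network is trained to invert a known forward operator, its generalization error can be bounded through the Jacobians of the network and of its composition with that operator. This bound is due to Amjad, Lyu and Rodrigues. They obtain it from the robustness theorem of Xu and Mannor, which in turn rests on a concentration inequality for multinomial vectors.

In this paper, we give a short, self-contained proof that uses neither result. We trap each level set of the loss inside a union of covering balls, apply a one-sided estimate to that union, and integrate over the levels. The argument needs no partition, no conditional expectations and no form of Hoeffding's lemma. It recovers the two-sided bound with all of its constants and slightly sharpens the Jacobian term.

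## 1 Introduction

Reconstruction tasks such as compressed sensing and magnetic resonance imaging ask for a signal $\mathbf x\in\mathcal X\subset\mathbb R^p$ given a measurement $\mathbf y\in\mathcal Y\subset\mathbb R^q$ of the form

$$\mathbf y=\mathbf A\mathbf x+\mathbf n,\qquad \|\mathbf n\|_2\le\eta, \tag{1}$$

where $\mathbf A\in\mathbb R^{q\times p}$ is known. A data-driven solver fits a network to finitely many pairs $(\mathbf x,\mathbf y)$. One then needs to know how far its error on new data can be from its training error.

The main theorem of Amjad, Lyu and Rodrigues [1, Theorem 3] answers this question in terms of $\mathbf A$, and it motivates their model-aware regularizers. Its proof establishes four auxiliary statements and then invokes the theorem of Xu and Mannor [2]. That theorem relies on the Bretagnolle–Huber–Carol inequality [3, Proposition A.6.6], whose usual proof relies on Hoeffding's inequality [4]. Our aim is to replace this whole chain with a direct argument.

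We make the following contributions:

- We prove the bound of [1] at full strength. The only tools are the mean value inequality, Markov's inequality, a union bound, and the formula expressing a mean as the integral of a tail.
- We replace the robustness theorem and the inequalities behind it by a comparison of level sets. The comparison allows overlapping covers and also reproves the robustness theorem itself.
- We differentiate the reconstruction residual instead of the network. This merges two steps of [1] and gives a Jacobian factor that is never larger than the original one.

Section 2 discusses earlier work and the origin of the ideas we use. Section 3 fixes the setting. Section 4 states the results and compares the two proofs, and Sections 5 and 6 close the paper. Appendix A contains the complete proofs.

**Notation**: Vectors and matrices are set in bold, and $\|\cdot\|_2$ is the Euclidean or spectral norm. Logarithms are natural, $z_+=\max(z,0)$, and $0\cdot\infty=0$. The least number of Euclidean balls of radius $\delta/2$ that cover $\mathcal X$ is written $\mathcal N_{\mathcal X}(\delta/2,\ell_2)$.

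## 2 Related Work

Three lines of work bear on our argument.

**Jacobian-based bounds**: Sokolić et al. [5] bound the variation of a classifier along a segment by its Jacobian, and then appeal to [2]. This approach was carried over to inverse problems in [6] and made sensitive to the product of the Jacobian with $\mathbf A$ in [1]. Our Theorem 1 is the segment computation of [1], applied to the residual.

**Algorithmic robustness**: The closest earlier proof, and the simplest route to the bound that we know of, is that of Xu and Mannor [2, Section 3.1]. It partitions the sample space and conditions the loss on each cell. It then splits the generalization error into a within-cell term and the $\ell_1$ deviation of a multinomial vector.

Later papers obtain different and often tighter bounds through finer multinomial estimates [7], local robustness [8] or optimal transport [9]. They retain the partition and the conditioning. We keep the original bound and remove those steps.

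**Other related work**: The devices we combine are classical.

- Comparing a level set with an enlargement of it, integrating over the levels, and reflecting the function is the textbook way to pass from the Prokhorov metric to integrals [10, Chapter 3]. Dudley [11] studied empirical measures in that metric by means of covering numbers.
- A union bound over $2^K$ sets is the mechanism behind the Bretagnolle–Huber–Carol inequality. It appears explicitly in [2, Section 3.3].
- The exponential form of Markov's inequality goes back to Bernstein and Chernoff [12]. That a quadratic bound on $e^{-t}$ suffices for lower tails of nonnegative variables can be found in Maurer [13].

Our contribution is to arrange these devices so that one lower-tail estimate, applied to unions of the covering sets themselves, yields the entire two-sided theorem.

## 3 Setup

We work in the setting of [1]. The sets $\mathcal X$ and $\mathcal Y$ are compact, so the pairs that obey (1) form a compact set

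$$\mathcal D=\{(\mathbf x,\mathbf y)\in\mathcal X\times\mathcal Y:\ \|\mathbf y-\mathbf A\mathbf x\|_2\le\eta\}.$$

The main text of [1] writes the sample space as $\mathcal X\times\mathcal Y$, but its data obey (1) and its appendix works with the set above. The choice of product metric made there plays no role for us.

The training set $\mathcal S=\{\mathbf s_i\}_{i\le m}$ consists of $m$ independent draws from a Borel probability measure $\mu$ on $\mathcal D$. We write $\mu_{\mathcal S}$ for its empirical measure, which gives mass $1/m$ to each draw. Training returns a network $f_{\mathcal S}$, whose loss at $\mathbf s=(\mathbf x,\mathbf y)$ and generalization error are

$$l(f_{\mathcal S},\mathbf s)=\|f_{\mathcal S}(\mathbf y)-\mathbf x\|_2,\qquad GE(f_{\mathcal S})=\left|\int l(f_{\mathcal S},\cdot)\,d\mu-\int l(f_{\mathcal S},\cdot)\,d\mu_{\mathcal S}\right|.$$

As in [1], the network is differentiable at every point of the convex hull $\operatorname{conv}(\mathcal Y)$, with Jacobian $\mathbf J(\mathbf y)$. Taking suprema over $\mathbf y\in\operatorname{conv}(\mathcal Y)$, put

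$$\Lambda_f=\sup\|\mathbf J(\mathbf y)\|_2,\qquad \Lambda_{f\circ a}=\sup\|\mathbf J(\mathbf y)\mathbf A\|_2,\qquad \Lambda_r=\sup\|\mathbf J(\mathbf y)\mathbf A-\mathbf I\|_2 .$$

The first two constants are those of [1]. The third belongs to the residual $f_{\mathcal S}(\mathbf y)-\mathbf x$, and the triangle inequality gives

$$\Lambda_r\le 1+\Lambda_{f\circ a}. \tag{2}$$

## 4 Analysis: Generalization Error Bounds

Our first statement says that nearby signals have similar losses, up to the effect of noise.

**Theorem 1.** *For all $\mathbf s'=(\mathbf x',\mathbf y')$ and $\mathbf s''=(\mathbf x'',\mathbf y'')$ in $\mathcal D$,*

$$|l(f_{\mathcal S},\mathbf s'')-l(f_{\mathcal S},\mathbf s')|\le\Lambda_r\|\mathbf x''-\mathbf x'\|_2+2\eta\Lambda_f .$$

The second statement contains all of the probability. Suppose that a function $g$ varies by at most $\epsilon$ on each of $K$ covering sets. The union of the sets that meet $\{g>u+\epsilon\}$ then lies between the level sets $\{g>u+\epsilon\}$ and $\{g>u\}$. However $g$ depends on the data, there are at most $2^K$ candidates for this union, and we can control them all in advance.

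**Theorem 2.** *Let $\mathcal B_1,\dots,\mathcal B_K$ be fixed measurable sets, possibly overlapping, whose union is $\mathcal D$. Let $\zeta\in(0,1)$ and*

$$t=\sqrt{\frac{2K\log 2+2\log(1/\zeta)}{m}} .$$

*With probability at least $1-\zeta$, the inequality*

$$\int g\,d\mu\le\int g\,d\mu_{\mathcal S}+\epsilon+Mt \tag{3}$$

*holds simultaneously for all $\epsilon,M\in[0,\infty)$ and all measurable $g:\mathcal D\to[0,M]$ such that*

$$|g(\mathbf s)-g(\mathbf s_i)|\le\epsilon\quad\text{whenever }\mathbf s\in\mathcal D\text{ and }\mathbf s_i\in\mathcal S\text{ lie in a common }\mathcal B_k. \tag{4}$$

The hypotheses are unchanged when $g$ is replaced by $M-g$. The opposite deviation is therefore controlled on the same event, at no further cost in probability. Taking $g$ to be the loss gives the main theorem.

**Theorem 3 (GE Bound).** *Let $\delta>0$ and $\zeta\in(0,1)$. The number $M=\max_{\mathbf s\in\mathcal D}l(f_{\mathcal S},\mathbf s)$ is finite, and with probability at least $1-\zeta$,*

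$$GE(f_{\mathcal S})\le(1+\Lambda_{f\circ a})\,\delta+2\eta\Lambda_f+M\sqrt{\frac{2\mathcal N_{\mathcal X}(\delta/2,\ell_2)\log 2+2\log(1/\zeta)}{m}} . \tag{5}$$

*The same holds with $\Lambda_r$ in place of $1+\Lambda_{f\circ a}$.*

Inequality (5) is [1, Theorem 3]. There $M$ is any finite upper bound on the loss, so ours is the smallest admissible value. For $\zeta\ge1$ there is nothing to assert.

The event behind (5) does not involve the network. Thus $M$ and the Jacobian constants may depend on $\mathcal S$, and the training may be randomized.

The last sentence of the theorem can be a strict improvement. For the pseudo-inverse solver $\mathbf y\mapsto\mathbf A^\dagger\mathbf y$ with $\mathbf A\ne\mathbf 0$, the matrix $\mathbf J\mathbf A$ is a nonzero orthogonal projection. Hence $1+\Lambda_{f\circ a}=2$, whereas $\Lambda_r\le1$, and $\Lambda_r=0$ if $\mathbf A$ is injective.

**Comparison with the earlier proof**: The table lists the steps of each proof once the cited results are unfolded.

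| Task | Proof through [1, 2, 3] | Present proof |
|---|---|---|
| Variation of the loss | Estimate for the network, then for the loss | One derivative of the residual |
| Finiteness of $M$ | Lemma on Lipschitz constants | Continuity on a compact set |
| Discretization | Covering lemma for product metrics, then a partition | The covering balls as they are |
| From sets to means | Conditional means and a two-term decomposition | One level-set comparison, integrated |
| Concentration | Multinomial $\ell_1$ deviation, reduction to subsets, Hoeffding's inequality and lemma | Lower tail of a count, from $e^{-t}\le1-t+t^2/2$ |

Both proofs use Markov's inequality and a union bound over $2^K$ sets. The two lemmas of [1] could be pruned while still citing [2]. The last two rows are savings over that pruned proof as well. They do not come from a stronger hypothesis: for a partition, (4) is exactly the robustness condition of [2]. Theorem 2 applied to $g$ and $M-g$ therefore contains the theorem of [2, Section 3.1].

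**Nonsmooth networks and nonlinear operators**: Differentiability and linearity are needed only for Theorem 1. Replace $\mathbf A$ by a continuous map $a$. Suppose only that $f_{\mathcal S}$ is $\Lambda_f$-Lipschitz on $\mathcal Y\cup a(\mathcal X)$ and that $f_{\mathcal S}\circ a$ is $\Lambda_{f\circ a}$-Lipschitz on $\mathcal X$. Passing from $\mathbf y'$ to $\mathbf y''$ through $a(\mathbf x')$ and $a(\mathbf x'')$ gives

$$|l(f_{\mathcal S},\mathbf s'')-l(f_{\mathcal S},\mathbf s')|\le(1+\Lambda_{f\circ a})\|\mathbf x''-\mathbf x'\|_2+2\eta\Lambda_f .$$

With this in place of Theorem 1, the proof of (5) is unchanged. In particular, it covers ReLU networks.

## 5 Conclusion

The model-aware generalization bound of [1] follows from two facts. The loss varies little over each covering ball, and with high probability no union of covering balls is much underrepresented in the training set. Integrating over level sets joins the two and gives the bound without the robustness theorem or multinomial concentration.

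## 6 Broader Impact

This work makes an existing guarantee easier to verify and to teach. It does not reduce the covering number in (5), which can be very large for images. The bound alone should not be read as certifying a clinical reconstruction system.

## Appendix A: Proofs

**Proof of Theorem 1.** Write $\mathbf y'=\mathbf A\mathbf x'+\mathbf n'$ and $\mathbf y''=\mathbf A\mathbf x''+\mathbf n''$. For $\theta\in[0,1]$, let $(\mathbf x_\theta,\mathbf y_\theta)=(1-\theta)\mathbf s'+\theta\mathbf s''$ and $\mathbf r(\theta)=f_{\mathcal S}(\mathbf y_\theta)-\mathbf x_\theta$. By the chain rule,

$$\frac{d\mathbf r}{d\theta}=\big(\mathbf J(\mathbf y_\theta)\mathbf A-\mathbf I\big)(\mathbf x''-\mathbf x')+\mathbf J(\mathbf y_\theta)(\mathbf n''-\mathbf n').$$

Since $\mathbf y_\theta\in\operatorname{conv}(\mathcal Y)$, this derivative has norm at most $\Lambda_r\|\mathbf x''-\mathbf x'\|_2+2\eta\Lambda_f$. By the mean value inequality, so does $\mathbf r(1)-\mathbf r(0)$. The two losses are $\|\mathbf r(1)\|_2$ and $\|\mathbf r(0)\|_2$, so they differ by at most the same amount. ∎

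**Proof of Theorem 2.** Fix a measurable set $\mathcal U\subset\mathcal D$ and let $w=\mu(\mathcal U)$. Since $e^{-t}\le1-t+t^2/2$ and $w\le1$, we have

$$1-w+we^{-t}\le 1-wt+t^2/2\le e^{-wt+t^2/2}.$$

Markov's inequality for $e^{-mt\mu_{\mathcal S}(\mathcal U)}$ and the independence of the samples now give

$$\Pr\big[\mu_{\mathcal S}(\mathcal U)<w-t\big]\le e^{mt(w-t)}\,(1-w+we^{-t})^m\le e^{-mt^2/2}=2^{-K}\zeta .$$

The sets $\mathcal B_k$ form at most $2^K$ unions, counting the empty one. Hence, with probability at least $1-\zeta$,

$$\mu(\mathcal U)\le\mu_{\mathcal S}(\mathcal U)+t\quad\text{for every union }\mathcal U\text{ of sets }\mathcal B_k. \tag{6}$$

Assume (6), and let $g,\epsilon,M$ be as in the statement. For $u\ge0$, let $\mathcal U_u$ be the union of those $\mathcal B_k$ that meet $\{g>u+\epsilon\}$. This union contains $\{g>u+\epsilon\}$, because the $\mathcal B_k$ cover $\mathcal D$. By (4), every training point in it has $g>u$. Therefore

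$$\mu(g>u+\epsilon)\le\mu(\mathcal U_u)\le\mu_{\mathcal S}(\mathcal U_u)+t\le\mu_{\mathcal S}(g>u)+t .$$

Integrating the two outer terms over $u\in[0,M]$ gives

$$\int(g-\epsilon)_+\,d\mu\le\int g\,d\mu_{\mathcal S}+Mt .$$

Since $g-\epsilon\le(g-\epsilon)_+$, this proves (3). ∎

**Proof of Theorem 3.** The loss is continuous on the compact set $\mathcal D$, so $M<\infty$. Cover $\mathcal X$ by $K=\mathcal N_{\mathcal X}(\delta/2,\ell_2)$ balls of radius $\delta/2$, chosen before $\mathcal S$ is drawn. Let $\mathcal B_k$ consist of the pairs $(\mathbf x,\mathbf y)\in\mathcal D$ with $\mathbf x$ in the $k$-th ball, and work on the event of Theorem 2.

Put $\epsilon=\Lambda_r\delta+2\eta\Lambda_f$. We may assume that $\epsilon$ is finite, since otherwise both bounds are trivial. Two pairs in the same $\mathcal B_k$ have signals at distance at most $\delta$. By Theorem 1, the functions $l(f_{\mathcal S},\cdot)$ and $M-l(f_{\mathcal S},\cdot)$ therefore satisfy (4), and both take values in $[0,M]$. Applying (3) to each gives

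$$GE(f_{\mathcal S})\le\Lambda_r\delta+2\eta\Lambda_f+Mt .$$

This is the sharpened bound, and (5) follows from it by (2). ∎
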